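\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\GG}{\mathbb{G}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\range}{range}

\title{Exact $\ell_1$-norm minimization in polylogarithmically many two-metric steps: a smoothed analysis at fixed noise level}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Newton-type active-set methods for $\ell_1$-norm minimization often stop after a few dozen iterations, even in very high dimension. Their local convergence theory does not explain this. We study the LASSO and basis pursuit with an arbitrary $m\times n$ matrix and an arbitrary right-hand side, both perturbed by Gaussian noise of relative size $\sigma$. Suppose that $\sigma>0$ is fixed, that $m/n$ stays in a compact subset of $(0,1)$, and that the normalized regularization parameter is bounded (zero is allowed). We give a two-metric projection method that starts from the origin and, with probability tending to one, returns the exact solution after solving $(\log n)^{O(1)}$ linear systems. Earlier smoothed bounds for interior-point methods contain a factor $\sqrt n$. We assume no sparsity, incoherence or restricted isometry. The proof shows that the perturbation makes the approximate null vectors of the optimal basis delocalized, and derives from this an error bound whose constants are polylogarithmic in $n$. The exponent in our iteration bound is absolute but large, and the dimension from which the bound holds depends on $\sigma$.
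\end{abstract}

\section{Introduction}

The subject of this paper is the problem
\begin{equation}\label{lasso}
\min_{x\in\R^n}\ \tfrac12\|Ax-b\|^2+\gamma\|x\|_1,
\end{equation}
where $A\in\R^{m\times n}$, $m<n$ and $\gamma\ge0$. For $\gamma=0$ we read \eqref{lasso} as its limit, the basis pursuit linear program $\min\{\|x\|_1: Ax=b\}$.

Many fast solvers for \eqref{lasso} guess the support, solve a linear system on it, and revise the guess. Semismooth Newton methods \cite{LST,XLWZ} are of this kind. So is the two-metric adaptive projection method (TMAP) of Wu and Xie \cite{WX}, which builds on the work of Bertsekas and Gafni \cite{Ber,GB}. It takes a regularized Newton step on one group of coordinates and a proximal gradient step on the others. Wu and Xie prove finite identification and superlinear convergence under strict complementarity and an error bound. On logistic regression problems with up to $1.3$ million variables they report between $11$ and $37$ iterations.

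The theory does not account for such counts. It applies in a neighborhood whose size depends on the smallest complementarity margin and on the error bound constant. The same margin enters the identification bounds for first-order methods \cite{NSH}. Strict complementarity is supported in \cite{WX} by the fact that it holds after a generic perturbation \cite{DL}, but a perturbed problem can still have many tiny margins. We therefore ask the quantitative question: \emph{after a small random perturbation of an arbitrary instance, how many linear systems are needed to find the exact solution?}

This is a question of smoothed analysis \cite{ST04}, and the known answers are polynomial in the dimension. Interior-point methods use $O(\sqrt n\log(1/\epsilon))$ systems \cite{Ren}. Their smoothed analyses \cite{DST,ST03} control the logarithm and leave the factor $\sqrt n$. The LASSO path has polynomial smoothed complexity \cite{LS}. Other results need structure. The factor $\sqrt n$ becomes $n^{1/3}$ for quadratic programs with an M-matrix \cite{Vla}. A restarted first-order method identifies the basis of a Gaussian linear program in $\widetilde O(n^{2.5})$ matrix-vector iterations \cite{Xio}. The analyses of continuation in \cite{FJL,XZ} assume restricted isometry or restricted eigenvalue conditions and a sparse solution, whereas the support in our setting can have $m$ elements.

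We show that at every fixed noise level the answer is polylogarithmic in $n$. To our knowledge, no smoothed bound of order $o(\sqrt n)$ was known for an arbitrary unperturbed matrix.

\medskip\noindent\textbf{Contribution}
\begin{enumerate}
\item We introduce a two-metric method that keeps the two kinds of updates of TMAP. On the Newton block it projects the subgradient instead of the iterate, and it runs inside a proximal point loop. It is deterministic and does not use the noise level.
\item We prove that it solves \eqref{lasso} exactly with $(\log n)^{O(1)}$ linear systems, with probability tending to one (Theorem~\ref{thm:main}). The noise level is fixed, $m/n$ is bounded away from $0$ and $1$, and $\gamma$ is bounded after normalization. The result is uniform in the unperturbed data and holds down to $\gamma=0$.
\item In the same model we prove that approximate null vectors of the optimal basis are delocalized (Theorem~\ref{thm:prob}). We deduce error bounds that hold long before identification (Lemmas~\ref{lm:eb} and~\ref{lm:last}).
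\end{enumerate}
The result is asymptotic and assumes exact arithmetic. It concerns the method of Section~\ref{sec:alg}, not TMAP itself. Its constants are not polynomial in $1/\sigma$, so it does not replace \cite{DST,ST03} when the noise vanishes with $n$.

\medskip\noindent\textbf{Organization} Section~\ref{sec:pre} collects background, and Section~\ref{sec:alg} describes the method. Section~\ref{sec:conv} states the main theorem and splits its proof into a deterministic and a probabilistic part. Section~\ref{sec:con} lists open questions. Appendix~\ref{app:A} contains two estimates on Gaussian matrices, and Appendix~\ref{app:B} proves the probabilistic lemmas.

\medskip\noindent\textbf{Notation} We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm and $\sigma_{\min}$ for the least singular value. The columns of $A$ are $a_i$, and $A_J$ consists of those indexed by $J$. The subvector $v_J$ is identified with its extension by zero, and $\|v\|_{(k)}\triangleq\max_{|J|\le k}\|v_J\|$. We put $t_-\triangleq\max\{-t,0\}$, and $P_v^\perp$ is the orthogonal projector onto $v^\perp$. A number is \emph{dyadic} if it is an integer power of two. The positive constants $c,C$ may change between occurrences, and $p\asymp q$ means $cq\le p\le Cq$. They depend only on the parameter $\Gamma$ of Assumption~\ref{as:model} and, in Sections~\ref{sec:eb} and~\ref{sec:glob}, on the constants in Assumption~\ref{as:reg}.

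\section{Preliminaries}\label{sec:pre}

\noindent\textbf{Optimality conditions} For every $\gamma\ge0$, a point $x$ solves \eqref{lasso} if and only if some $y\in\R^m$ satisfies
\begin{equation}\label{kkt}
Ax+\gamma y=b,\qquad A^Ty\in\partial\|x\|_1 .
\end{equation}
Let $u^*=(x^*,y^*)$ solve \eqref{kkt} and put $g^*\triangleq A^Ty^*$. Let $S$ be the support of $x^*$, $N\triangleq S^c$ and $s\triangleq|S|$. The instance is \emph{nondegenerate} if $A_S$ is injective, $|g^*_j|<1$ on $N$, and $s=m$ in case $\gamma=0$. Then $u^*$ is unique. Almost every $(A,b)$ is nondegenerate. Indeed, the polytope $\{y:\|A^Ty\|_\infty\le1\}$ is simple for almost every $A$, and for almost every $b$ the vector $b-\gamma y^*$ lies in the relative interior of its normal cone at $y^*$.

\medskip\noindent\textbf{Margins} Pairs with $g\in\partial\|x\|_1$ are parametrized by $z=x+g$: the vector $g$ is the projection of $z$ onto $[-1,1]^n$, and $x=z-g$. With $z^*\triangleq x^*+g^*$, the \emph{margin} of coordinate $i$ is $\Delta_i\triangleq\big||z_i^*|-1\big|$. It equals $|x_i^*|$ on $S$ and $1-|g_i^*|$ on $N$. Put $\epsilon_i\triangleq\sign z_i^*$ on $S$ and $\epsilon_i\triangleq-\sign z_i^*$ on $N$.

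\medskip\noindent\textbf{Residuals} The conditions \eqref{kkt} say that $0\in\mathcal T(u)$ for the maximal monotone operator
\[
\mathcal T(x,y)\triangleq\{(g-A^Ty,\ Ax+\gamma y-b): g\in\partial\|x\|_1\}.
\]
Let $r\in\mathcal T(u)$ have subgradient $g$. Write $e=(\delta x,\delta y)\triangleq u-u^*$, $\delta g\triangleq g-g^*$ and $D\triangleq\|r\|\|e\|$.Then
\[
r=(\delta g-A^T\delta y,\ A\delta x+\gamma\delta y),\qquad \textstyle\sum_i\delta g_i\delta x_i+\gamma\|\delta y\|^2=r^Te\le D,
\]
and every term of the sum is nonnegative. If $j\in N$ and $\delta x_j\neq0$, then $|\delta g_j|\ge\Delta_j$. If $i\in S$ and $\delta g_i\ne0$, then $|\delta x_i|\ge\Delta_i$. Hence
\begin{equation}\label{breg}
\sum_{j\in N}\Delta_j|\delta x_j|\le D,\qquad \sum_{i\in S}\Delta_i|\delta g_i|\le D,\qquad \gamma\|\delta y\|^2\le D .
\end{equation}
A change of sign in $x_i$ forces $|\delta g_i|=2$, and $|g_j|\le1$ always holds. Hence also
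\begin{equation}\label{oneside}
\sum_{i\in S}(\epsilon_i\delta x_i+\Delta_i)_-\le D,\qquad \sum_{j\in N}(\epsilon_j\delta g_j+\Delta_j)_-=0 .
\end{equation}

\noindent\textbf{Proximal points} For $\mu>0$ and a center $\hat u=(\hat x,\hat y)$, let $u^\circ\triangleq(\Id+\mathcal T/\mu)^{-1}\hat u$. This is one step of the proximal method of multipliers \cite{Roc}. The map $\hat u\mapsto u^\circ$ is firmly nonexpansive, and
\begin{equation}\label{fejer}
\mu(\hat u-u^\circ)\in\mathcal T(u^\circ),\qquad \|u^\circ-u^*\|^2\le\|\hat u-u^*\|^2-\|\hat u-u^\circ\|^2 .
\end{equation}
Eliminating $y$ gives
\begin{equation}\label{affine}
y=\frac{b+\mu\hat y-Ax}{\gamma+\mu},\quad g=q-Hx,\quad
H\triangleq\mu\,\Id+\frac{A^TA}{\gamma+\mu},\quad q\triangleq\mu\hat x+\frac{A^T(b+\mu\hat y)}{\gamma+\mu}.
\end{equation}
The triple $(x^\circ,y^\circ,g^\circ)$ is the unique solution of \eqref{affine} with $g\in\partial\|x\|_1$. We put $z^\circ\triangleq x^\circ+g^\circ$.

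\section{Two-Metric Relaxed Projection Method}\label{sec:alg}

TMAP fixes the subgradient on its Newton block and projects the resulting iterate onto an orthant. When $\gamma=0$, such a projection would destroy the equation $Ax=b$. We leave the iterate alone and let the subgradient move inside $[-1,1]$. The method has one parameter, a dyadic integer $L$.

\begin{itemize}
\item[(i).] \textbf{Partition.} At the start of a proximal step, the current vector $z$ defines $I^-\triangleq\{i:|z_i|>1\}$ and $I^+\triangleq(I^-)^c$. For any pair $(x,g)$ we write
\[
\zeta\triangleq(g_{I^-},x_{I^+}),\qquad \pi\triangleq(x_{I^-},g_{I^+}).
\]
This exchange of variables is a partial inverse in the sense of \cite{Spi}.
\item[(ii).] \textbf{Newton step.} Given $\zeta$, the relation $g=q-Hx$ determines $\pi$ through one positive definite system:
\begin{equation}\label{newton}
x_{I^+}=\zeta_{I^+},\qquad H_{I^-I^-}\,x_{I^-}=q_{I^-}-\zeta_{I^-}-H_{I^-I^+}\zeta_{I^+},\qquad g=q-Hx .
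\end{equation}
\item[(iii).] \textbf{Relaxed projection.} We then replace $\zeta$ by $\mathcal P(\zeta+\pi/L)$, where
\[
\mathcal P(v)_i\triangleq\begin{cases}\max\{-1,\min\{v_i,1\}\},& i\in I^-,\\ \sign(v_i)\max\{|v_i|-1/L,0\},& i\in I^+ .\end{cases}
\]
The vector $\zeta$ is unchanged exactly when $g\in\partial\|x\|_1$.
\item[(iv).] \textbf{Continuation.} Put $\nu\triangleq\gamma+1/n$. Let $\bar\mu$ be the least dyadic number that is at least $\min\{1,L^{12}\nu\}$. The parameter $\mu$ is halved until it reaches $\bar\mu$.
\end{itemize}

\begin{algorithm}[ht]
\caption{Two-metric relaxed projection}\label{alg}
\begin{algorithmic}[1]
\Require $A$, $b$, $\gamma$ and $L$. Set $u=0$ and $z=0$.
\For{$\mu=1,\frac12,\frac14,\dots,\bar\mu$}\Comment{stage}
\For{$k=1,\dots,L^{100}$}\Comment{proximal step}
\State Set $\hat u=u$. Form $I^-$ and $I^+$ from $z$, and set $\zeta=(\sign z_{I^-},0)$.
\For{$l=1,\dots,L^2$}
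\State Compute $(x,g)$ from \eqref{newton}, and set $\zeta=\mathcal P(\zeta+\pi/L)$.
\EndFor
\State Compute $y$ from \eqref{affine}. Set $u=(x,y)$ and $z=x+g$.
\EndFor
\EndFor
\State With $I=\{i:|z_i|>1\}$, solve $A_I^Ty=\sign z_I$, $A_Ix_I+\gamma y=b$, $x_{I^c}=0$. Return $(x,y)$.
\end{algorithmic}
\end{algorithm}

\section{Convergence property}\label{sec:conv}

\begin{assumption}[Smoothed model]\label{as:model}
For a fixed $\Gamma\ge2$ we have
\[
n/\Gamma\le m\le(1-1/\Gamma)n,\qquad 1/\Gamma\le\sigma\le1,\qquad 0\le\gamma\le\Gamma .
\]
The data are $A=\bar A+\sigma G/\sqrt n$ and $b=\bar b+\sigma w$. Here $\bar A$ and $\bar b$ are deterministic with $\|\bar A\|\le1$ and $\|\bar b\|\le\sqrt n$, and all entries of $G$ and $w$ are independent standard Gaussians.
\end{assumption}

\begin{remark}
The bounds on $\bar A$ and $\bar b$ only fix the units. Relative to them, both perturbations have norm $O(\sigma)$. The matrix $\bar A$ may be singular, sparse or highly coherent.
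\end{remark}

\begin{theorem}\label{thm:main}
For every $\Gamma$ there are $n_0$ and $C$ with the following property. Let Assumption~\ref{as:model} hold with $n\ge n_0$, and let $L$ be dyadic with $(\log n)^2\le L\le n^{1/100}$. Then Algorithm~\ref{alg} solves at most $L^{103}$ linear systems, and it returns the exact solution of \eqref{lasso} with probability at least $1-C/L$. If $\gamma\ge L^4/n$, the probability is at least $1-1/n$.
\end{theorem}

\begin{remark}
Taking $L$ of order $(\log n)^2$ gives the polylogarithmic bound. We have not tried to reduce the exponent. Success is certified by checking \eqref{kkt}. Linear systems can be solved in arithmetic depth $O(\log^2n)$ with polynomial work \cite{Csa}, so the whole computation then has polylogarithmic arithmetic depth.
\end{remark}

From now on $L$ is in the range of Theorem~\ref{thm:main} and $n$ is large. In particular, $L$ exceeds any given constant. We call a dyadic $\mu$ \emph{admissible} if $\mu=1$ or $L^3\nu\le\mu\le1$, and we put $t_\mu\triangleq\mu n/L$, so that $t_\mu\ge L^2$. A \emph{test scale} is a dyadic $\lambda$ with $L^7\nu\le\lambda\le L^{-2}$.

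Primal and dual arguments will be identical. A \emph{side} is one of the two pairs
\[
(V,Z)=(\ker A,\ S)\quad\text{(primal)},\qquad (V,Z)=(\range A^T,\ N)\quad\text{(dual)},
\]
and on each side we use the norm
\[
|v|_\mu\triangleq\sqrt\mu\,\|v\|+\dist(v,V)/\sqrt\mu .
\]

\begin{assumption}[Regularity]\label{as:reg}
The instance is nondegenerate, $\gamma\le\Gamma$, and the following hold.
\begin{itemize}
\item[(R1)] The $m$ singular values of $A$ lie in $[c,C]$, and $\|u^*\|\le C\sqrt n$.
\item[(R2)] For every $\theta>0$, at most $C(\theta n+L)$ margins are at most $\theta$. All margins are at least $n^{-3}$.
\item[(R3)] On each side and for each test scale $\lambda$, there is a set $T_\lambda\subset Z$ of even cardinality in $[c\lambda n,\lambda n]$ whose margins are at most $\lambda$. If $T'$ is any half of $T_\lambda$ and $v$ is supported on $Z\setminus T'$, then $\dist(v,V)\ge c\lambda\|v\|$.
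\item[(R4)] Let $\chi_\lambda\triangleq\epsilon_{T_\lambda}/\sqrt{|T_\lambda|}$. On each side, if $\mu$ is admissible, $|J|\le t_\mu$ and $v$ is supported on $Z\cup J$, then
\[
\|v_J\|\le C|v|_\mu,\qquad |\chi_\lambda^Tv|\le C|v|_\mu\quad\text{for all test scales }\lambda .
\]
\item[(R5)] If $\gamma n\ge L^4$, then $\|Av\|\ge c\gamma\|v\|$ whenever $v$ is supported on $S\cup J$ with $|J|\le\gamma n/L^2$. If $\gamma n<L^4$, then $\sigma_{\min}(A_S)$ and all margins are at least $1/(Ln)$. If $\gamma n<1/L$, then $s=m$.
\end{itemize}
\end{assumption}

The central condition is (R4). On the primal side, it says that a unit vector supported near $S$ with $\|Av\|\le\mu$ has norm $O(\sqrt\mu)$ on any $\mu n/L$ coordinates. Theorem~\ref{thm:main} follows from the next two results, because the number of systems is at most $(1+\log_2n)L^{102}+1$.

\begin{theorem}\label{thm:det}
Under Assumption~\ref{as:reg}, for $n$ large in terms of its constants, Algorithm~\ref{alg} returns $u^*$.
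\end{theorem}

\begin{theorem}\label{thm:prob}
Under the hypotheses of Theorem~\ref{thm:main}, Assumption~\ref{as:reg} holds with the probabilities stated there, with constants depending only on $\Gamma$.
\end{theorem}

\subsection{Error bounds}\label{sec:eb}

Assumption~\ref{as:reg} is in force in this subsection and the next. Let $\mu$ be admissible, so that $\gamma+\mu\asymp\mu$. By (R1), the matrix $H$ in \eqref{affine} equals $\mu\,\Id$ on $\ker A$ and has eigenvalues of order $1/\mu$ on $\range A^T$. Therefore
\begin{equation}\label{norms}
|v|_\mu^2\asymp v^THv\ \text{ on the primal side},\qquad |v|_\mu^2\asymp v^TH^{-1}v\ \text{ on the dual side}.
\end{equation}
This duality turns (R4) on one side into an extension property on the other.

\begin{lemma}\label{lm:ext}
Fix a side, an admissible $\mu$, and a set $I$ with $|I\triangle Z|\le t_\mu/2$. Let each vector $\xi^l$ be supported on at most $t_\mu/2$ indices of $I^c$. Then there is $v$ with $v_{I^c}=\sum_l\xi^l$ such that $|v|_\mu$ and all $|\chi_\lambda^Tv|$ are at most $C\sum_l\|\xi^l\|$.
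\end{lemma}
\begin{proof}
By additivity, consider a single $\xi$. Let $Q=H$ on the primal side and $Q=H^{-1}$ on the dual side. Let $v$ minimize $v^TQv$ subject to $v_{I^c}=\xi$. Then $p=Qv$ vanishes on $I$. Let $J$ be the union of $I\triangle Z$ and the support of $\xi$. The vector $p$ is supported on $Z^c\cup J$, so (R4) on the opposite side gives
\[
v^TQv=\xi^Tp\le C\|\xi\|(p^TQ^{-1}p)^{1/2}=C\|\xi\|(v^TQv)^{1/2}.
\]
Thus $|v|_\mu\le C\|\xi\|$. Since $v$ is supported on $Z\cup J$, (R4) also bounds $\chi_\lambda^Tv$.
\end{proof}

We apply the lemma through a block decomposition familiar from compressed sensing \cite{CRT}. Let $r\in\mathcal T(u)$, and take $v=\delta x$ on the primal side or $v=\delta g$ on the dual side. Let $t\ge L^2$. By (R2), at most $t/4$ margins are below $ct/n$. By \eqref{breg}, the remaining entries of $v_{Z^c}$ have $\ell_1$-norm at most $CDn/t$. Sort them by decreasing modulus and cut them into blocks of length $\lfloor t/4\rfloor$. Let $J_0\subset Z^c$ consist of the indices with small margins and the first block. Each entry of a later block is at most the mean modulus of the preceding block. So the later blocks $\xi^l$ satisfy
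\begin{equation}\label{split}
v_{Z^c}=v_{J_0}+\sum_l\xi^l,\qquad |J_0|\le t/2,\qquad \sum_l\|\xi^l\|\le CDn\,t^{-3/2}.
\end{equation}

The next lemma is a H\"older error bound with exponent $1/2$ for the normalized quantities $\|e\|/\sqrt n$ and $\|r\|/\sqrt n$. It is produced by the small margins, which obstruct motion along approximate null vectors.

\begin{lemma}\label{lm:eb}
If $\lambda$ is a test scale, $r\in\mathcal T(u)$ and $\|r\|\le L^{-9}\lambda^2\sqrt n$, then $\|u-u^*\|\le CL\lambda\sqrt n$.
\end{lemma}
\begin{proof}
Fix a side and take $v$ as above. With $\varrho=\|r\|+\gamma\|e\|$, we have $\dist(v,V)\le C\varrho$. Both $\mu_1=L^{-4}\lambda$ and $\mu_2=L^2\lambda$ are admissible. Use \eqref{split} with $t=t_{\mu_1}$, and put
\[
\beta=\frac{L^{15/2}D}{\lambda^{3/2}\sqrt n},\qquad E=|v|_{\mu_1}+\beta ,
\]
so that $\sum_l\|\xi^l\|\le C\beta$. Let $\tilde v$ be the extension of $\sum_l\xi^l$ given by Lemma~\ref{lm:ext} with $I=Z$ and $\mu=\mu_1$. Then $v-\tilde v$ is supported on $Z\cup J_0$ and agrees with $v$ on $J_0$. By (R4),
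\[
\|v_{J_0}\|+|\chi_\lambda^Tv|\le CE .
\]
Write $T=T_\lambda$. By \eqref{oneside},
\[
\|v_T\|_1=\sum_{i\in T}\epsilon_iv_i+2\sum_{i\in T}(\epsilon_iv_i)_-\le C\sqrt{|T|}\,E+2\lambda|T|+2D .
\]
Let $T'$ be the half of $T$ on which $|v_i|$ is smallest. There $|v_i|\le2\|v_T\|_1/|T|$. Since $D/\sqrt{\lambda n}\le\beta$, we get $\|v_{T'}\|\le C(E+\lambda^{3/2}\sqrt n)$.

Now apply Lemma~\ref{lm:ext} with $I=Z\setminus T'$ and $\mu=\mu_2$ to the blocks $v_{T'}$, $v_{J_0}$ and $\xi^l$. It gives $v'$ such that $v-v'$ is supported on $I$ and $|v'|_{\mu_2}\le C(E+\lambda^{3/2}\sqrt n)$. By (R3),
\[
\|v\|\le\|v'\|+\frac C\lambda\big(\varrho+\dist(v',V)\big)\le\frac{C\varrho}\lambda+\frac{CL}{\sqrt\lambda}\big(E+\lambda^{3/2}\sqrt n\big).
\]
The term $\sqrt{\mu_1}\|v\|$ in $E$ contributes $C\|v\|/L$ and can be absorbed on the left. We add the resulting bounds for the two sides and use $\|\delta y\|\le C(\|\delta g\|+\|r\|)$:
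\[
\|e\|\le CL^3\,\frac{\|r\|+\gamma\|e\|}{\lambda}+CL^{17/2}\,\frac{\|r\|\|e\|}{\lambda^2\sqrt n}+CL\lambda\sqrt n .
\]
The total coefficient of $\|e\|$ on the right is at most $CL^{-1/2}$, and the claim follows.
\end{proof}

At the last scale there is a linear error bound.

\begin{lemma}\label{lm:last}
If $r\in\mathcal T(u)$ and $\|u-u^*\|\le C\bar\mu\sqrt n$, then $\|u-u^*\|\le CL^{45}\|r\|/\bar\mu$.
\end{lemma}
\begin{proof}
If $\gamma n\ge L^4$, decompose $\delta x_N$ by \eqref{split} with $t=\gamma n/L^2$. Otherwise let $J_0$ be empty and take single coordinates as blocks. In both cases (R5) and \eqref{breg} give
\[
\|Av\|\ge L^{-6}\nu\|v\|\ \text{ for $v$ supported on }S\cup J_0,\qquad \sum_l\|\xi^l\|\le\frac{L^8D}{\nu^{3/2}\sqrt n}.
\]
Let $\tilde v$ extend $\sum_l\xi^l$, with $I=S$ and $\mu=\bar\mu$. Then $\delta x-\tilde v$ is supported on $S\cup J_0$. We have $c\nu\le\bar\mu\le2L^{12}\nu$, and $\|A\delta x\|\le\|r\|+\sqrt{\gamma D}$ by \eqref{breg}. Hence
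\begin{equation}\label{lastbound}
\|\delta x\|\le\frac{CL^6}{\nu}\big(\|A\delta x\|+\sqrt{\bar\mu}\,|\tilde v|_{\bar\mu}\big)
\le CL^6\Big(\frac{\|r\|}\nu+\sqrt{\frac D\nu}\Big)+\frac{CL^{20}D}{\nu^2\sqrt n}.
\end{equation}
The last expression also bounds $\|\delta y\|$. If $\gamma n\ge1/L$, this follows from $\gamma\|\delta y\|^2\le D$. Otherwise $A_S$ is square, so $\dist(v,\range A^T)\ge c\,\sigma_{\min}(A_S)\|v\|$ for $v$ supported on $N$. The same argument on the dual side then bounds $\|\delta g\|$, and hence $\|\delta y\|$.

Recall that $D=\|r\|\|e\|$. If $\|r\|\le L^{-21}\nu^2\sqrt n$, the last term of \eqref{lastbound} can be absorbed, and $\|e\|\le CL^{12}\|r\|/\nu$. Otherwise $\|e\|\le CL^{12}\nu\sqrt n\le CL^{33}\|r\|/\nu$. Finally, $1/\nu\le2L^{12}/\bar\mu$.
\end{proof}

\subsection{Global convergence and manifold identification}\label{sec:glob}

By (R4), the map $\zeta\mapsto\pi$ is well conditioned along sparse directions. We show by induction that the inner loop moves only in such directions. A similar induction is used for the proximal gradient method in \cite{XZ}. Put $\rho_\mu\triangleq L^{-3}\mu^{3/2}\sqrt n$.

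\begin{lemma}\label{lm:inner}
There is a constant $C_1$ such that the following hold for a proximal step of Algorithm~\ref{alg} with parameter $\mu$, center $\hat u$ and starting vector $z$.
\begin{itemize}
\item[(a)] If $\sqrt\mu\,\|\hat u-u^*\|\le\rho_\mu$, then $\|z^\circ-z^*\|_{(t_\mu/10)}\le C_1\rho_\mu$.
\item[(b)] If in addition $\|z-z^*\|_{(t_\mu/10)}\le4C_1\rho_\mu$, then the step outputs $u$ and $z$ within $n^{-100}$ of $u^\circ$ and $z^\circ$. For $\mu=1$ this conclusion requires only $\|\hat u\|\le n$.
\end{itemize}
\end{lemma}
\begin{proof}
Write $t=t_\mu$ and $\rho=\rho_\mu$. For any constant $C$ and large $n$,
\begin{equation}\label{count}
\|v\|_{(t/10)}\le CL\rho\quad\Longrightarrow\quad\#\{i:|v_i|\ge\Delta_i/2\}\le t/10 .
\end{equation}
Indeed, at most $t/20$ margins are below $ct/n$. Another $t/20$ indices in the set would give $\|v\|_{(t/10)}\ge ct^{3/2}/n=cL^{3/2}\rho$.

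(a) Put $\delta x=x^\circ-x^*$ and $\delta g=g^\circ-g^*$. By \eqref{affine},
\[
\delta g+H\delta x=\delta q\triangleq\mu(\hat x-x^*)+\frac{\mu}{\gamma+\mu}A^T(\hat y-y^*).
\]
The Cauchy--Schwarz inequality gives $v^T\delta q\le\sqrt\mu\,\|\hat u-u^*\|(v^THv)^{1/2}$ for every $v$. Since $\delta g^T\delta x\ge0$, it follows that
\[
\delta x^TH\delta x+\delta g^TH^{-1}\delta g\le\delta q^TH^{-1}\delta q\le\rho^2 .
\]
Let $J^\circ$ be the support of $(\delta g_S,\delta x_N)$. Its elements satisfy $|z_i^\circ-z_i^*|\ge\Delta_i$. Suppose that $|J^\circ|\le t/10$. Then (R4) and \eqref{norms}, applied to the union of $J^\circ$ with any $t/10$ further indices, give
\begin{equation}\label{top}
\|\delta x\|_{(t/10)}+\|\delta g\|_{(t/10)}\le C_1\rho .
\end{equation}
To justify the supposition, move the center along the segment from $u^*$ to $\hat u$. The vector $z^\circ$ moves continuously. The set of centers with $|J^\circ|\le t/10$ contains $u^*$ and is closed. It is relatively open by \eqref{top} and \eqref{count}. So it is the whole segment.

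(b) Let $(\zeta^*,\pi^*)$ and $(\zeta^\circ,\pi^\circ)$ correspond to $(x^*,g^*)$ and $(x^\circ,g^\circ)$ under the current partition. Let $(\zeta^l,\pi^l)$, $l\ge0$, be the inner iterates. By \eqref{count}, the set $J'=\{i:|z_i-z_i^*|\ge\Delta_i\}$ has at most $t/10$ elements. It contains $I^-\triangle S$ and the support of $\zeta^0-\zeta^*$. Also $|\zeta^0_i-\zeta^*_i|\le|z_i-z_i^*|$, and $\zeta^\circ-\zeta^*$ is supported on $J'\cup J^\circ$. Hence $\|\zeta^0-\zeta^\circ\|\le C\rho$.

Assume inductively that $\|\zeta^l-\zeta^\circ\|\le\|\zeta^0-\zeta^\circ\|$, and that $\zeta^l-\zeta^*$ is supported on $J'\cup J_l$ with $|J_l|\le t/10$. Let $x',g',\zeta',\pi'$ be the differences between the $l$th iterate and the proximal point, so that $g'=-Hx'$. Take any $J\supset J'\cup J^\circ\cup J_l$ with $|J|\le t$. Then $x'$ is supported on $S\cup J$ and $g'$ on $N\cup J$. By (R4) on both sides,
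\begin{equation}\label{coercive}
\|\zeta'\|^2+\|\pi'_J\|^2=\|x'_J\|^2+\|g'_J\|^2\le C\,x'^THx'=-C\,\zeta'^T\pi' .
\end{equation}
In particular, $\|\pi'\|_{(t/10)}\le C\|\zeta'\|\le C\rho$. Together with \eqref{top}, this shows that $v=L(\zeta^l-\zeta^*)+\pi^l-\pi^*$ satisfies the premise of \eqref{count}. If $i\notin J'$ and $|v_i|\le\Delta_i$, the definition of $\mathcal P$ gives $\zeta_i^{l+1}=\zeta_i^*$. So a set $J_{l+1}$ of the required size exists. Include it in $J$. Each coordinate of $\mathcal P$ is nonexpansive and $\zeta^\circ$ is a fixed point of the update, so \eqref{coercive} gives
\[
\|\zeta^{l+1}-\zeta^\circ\|^2\le\|\zeta'\|^2+\frac2L\zeta'^T\pi'+\frac1{L^2}\|\pi'_J\|^2\le\Big(1-\frac cL\Big)\|\zeta'\|^2 .
\]
This completes the induction. The loop reduces the error by a factor $e^{-cL}$, which is below every fixed power of $1/n$. Since $\mu\ge1/n$, the map $\zeta\mapsto(x,y,g)$ is $Cn^3$-Lipschitz, and the claim follows. For $\mu=1$, inequality \eqref{coercive} holds with $J=\{1,\dots,n\}$ by (R1), so the contraction holds from any start.
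\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}]
We claim that each stage after the first starts with
\begin{equation}\label{invariant}
\|u-u^*\|\le\tfrac12L^{-3}\mu\sqrt n,\qquad \|z-z^*\|_{(t_\mu/10)}\le4C_1\rho_\mu .
\end{equation}
Consider the first stage, or a stage that satisfies \eqref{invariant}. Let $u_0,u_1,\dots$ be the exact proximal sequence from its initial point. We have $\|u_0-u^*\|\le C\mu\sqrt n$, and $\|u_k-u^*\|$ is nonincreasing. By induction, Lemma~\ref{lm:inner} applies to every step of the stage, and nonexpansiveness keeps the computed points within $kn^{-100}\le n^{-99}$ of $u_k$.

Suppose that $\mu>\bar\mu$. By \eqref{fejer}, some $u_k$ in the first half of the stage has a residual of norm at most $CL^{-50}\mu^2\sqrt n$. Lemma~\ref{lm:eb} with the test scale $\lambda=L^{-5}\mu$ gives $\|u_k-u^*\|\le CL^{-4}\mu\sqrt n$. The same bound holds for all later $k$. This proves the first part of \eqref{invariant} for $\mu/2$. The second part follows from Lemma~\ref{lm:inner}(a) at the last step, since $\rho_\mu=2^{3/2}\rho_{\mu/2}$.

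In the stage $\mu=\bar\mu$, Lemma~\ref{lm:last} gives $\|u_{k+1}-u^*\|\le CL^{45}\|u_{k+1}-u_k\|$. By \eqref{fejer}, each step divides the squared error by at least $1+cL^{-90}$. The last center is therefore within $2n^{-99}$ of $u^*$. Since $g^\circ=A^Ty^\circ-\mu(x^\circ-\hat x)$, the final vector $z$ satisfies $\|z-z^*\|<n^{-3}$. By (R2) it identifies $S$ and the signs of $x^*_S$. By nondegeneracy, $u^*$ is the unique solution of the last system.
\end{proof}

\subsection{Regularity of perturbed instances}

We now work under Assumption~\ref{as:model} and put $\tau\triangleq\sigma^2/n$. An event has \emph{overwhelming probability} if it fails with probability at most $n^Ce^{-cL}$. Theorem~\ref{thm:prob} rests on four lemmas, proved in Appendix~\ref{app:B}. For suitable constants $c_0,C_0$, define
\[
\Omega_j\triangleq\{(z,y):\ c_0n\le\|y\|^2\le C_0n,\ \|x\|^2\le C_0n+j\}.
\]
Here and below, a vector $z$ determines $x$ and $g$ as in Section~\ref{sec:pre}, and $S$, $N$, $s$ then refer to the support of $x$. We only consider $z$ with $s\le m$. Let $\mathcal E_0$ be the event that the singular values of $A$ lie in $[c_0,C_0]$, $\|w\|\le2\sqrt n$ and $(z^*,y^*)\in\Omega_0$.

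\begin{lemma}\label{lm:basic}
\begin{itemize}
\item[(a)] $\PP(\mathcal E_0^c)\le Ce^{-cn}$.
\item[(b)] With overwhelming probability, $m-s\le C\gamma n+L$, and for every $\theta>0$ at most $C(\theta n+L)$ margins in $S$ are at most $\theta$.
\item[(c)] $\PP(\mathcal E_0,\ \min_S\Delta_i\le\theta)\le C\theta n$ and $\PP(\mathcal E_0,\ s<m)\le C\gamma n$.
\end{itemize}
\end{lemma}

The optimal support depends on $A$, so we condition on the solution. For fixed $(z,y)$ with $y\ne0$, let $\varphi(z,y)$ be the density of the Gaussian vector $(A^Ty,\ b-Ax)$ at $(g,\gamma y)$. Let $\GG=\GG_{z,y}$ be the Gaussian law of $A$ given this value, and put $\mathcal D\triangleq\det(A_S^TA_S)$. Part (a) below is a Kac--Rice formula \cite{AW}. For a fixed design, a related density was derived by Zhou \cite{Zho}.

\begin{lemma}\label{lm:palm}
\begin{itemize}
\item[(a)] The pair $(z^*,y^*)$ has density $\varphi\,\gamma^{m-s}\,\E_\GG\mathcal D$, where $0^0=1$. Given $(z^*,y^*)=(z,y)$, the matrix $A$ has density $\mathcal D/\E_\GG\mathcal D$ with respect to $\GG$.
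\item[(b)] For fixed $(z,y)\in\Omega_n$, we have $n^{-C}\E\mathcal D\le\E_\GG\mathcal D\le n^C\E\mathcal D$ and $\E_\GG\mathcal D^2\le n^C(\E_\GG\mathcal D)^2$. In particular, an event of $\GG$-probability $p$ has conditional probability at most $n^C\sqrt p$.
\end{itemize}
\end{lemma}

Part (c) of the next lemma is what allows $\bar A$ to be arbitrary. A fixed submatrix of $\bar A$ may be so well conditioned that the noise hardly affects its inverse. The lemma says that the optimal basis is not of this kind.

\begin{lemma}\label{lm:moves}
There is a constant $\eta_*\in(0,1]$ such that the following hold with overwhelming probability.
\begin{itemize}
\item[(a)] We have $s\ge cn$. If $\gamma n\ge L^4$, then $m-s\ge c\gamma n$.
\item[(b)] For every test scale $\lambda$, both $S$ and $N$ contain at least $c\lambda n$ margins that are at most $\lambda$. For every $\theta>0$, at most $C(\theta n+L)$ margins in $N$ are at most $\theta$.
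\item[(c)] If $m-s\le n/L$, then $\tau\tr(\bar A_S^T\bar A_S+\eta_*^2\,\Id)^{-1}\ge1+c$.
\end{itemize}
Moreover, $\PP(\mathcal E_0,\ \min_N\Delta_j\le\theta)\le C\theta n$.
\end{lemma}

Call $(z,y)\in\Omega_0$ \emph{typical} if it has the properties in Lemmas~\ref{lm:basic}(b) and~\ref{lm:moves}(a)--(c).

\begin{lemma}\label{lm:local}
Let $(z,y)$ be typical, $L^3\nu\le\mu\le\eta_*/4$ and $|I\triangle S|\le t_\mu$. Let $v_1\in\R^I$ and $v_2\in\R^m$ be functions of $A_{I^c}$. Outside an event of $\GG$-probability $e^{-c\mu n}$, the bound $\|A\|\le C_0$ implies, for all $p_1\in\R^I$ and $p_2\in\R^m$,
\[
|v_1^Tp_1|\le C\|v_1\|\Big(\sqrt\mu\|p_1\|+\frac{\|A_Ip_1\|}{\sqrt\mu}\Big),\qquad
|v_2^Tp_2|\le C\|v_2\|\Big(\sqrt\mu\|p_2\|+\frac{\|A_I^Tp_2\|}{\sqrt\mu}\Big).
\]
\end{lemma}

The proof of Theorem~\ref{thm:prob} from these lemmas closes Appendix~\ref{app:B}.

\section{Conclusion}\label{sec:con}

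Under Assumption~\ref{as:model}, a two-metric method solves the LASSO and basis pursuit exactly with polylogarithmically many linear systems, with high probability and whatever the unperturbed data. In the proof, nearly degenerate coordinates are rare enough for proximal gradient steps to handle them, and numerous enough to create an error bound. It remains open to obtain a realistic exponent, to find how fast $\sigma$ may decrease with $n$, and to treat the logistic loss. We also do not know whether TMAP itself obeys a comparable bound for small $\gamma$.

\appendix
\section{Preliminaries on Gaussian matrices}\label{app:A}

In this appendix $X=\bar X+\sqrt\tau\,G$ is an $m'\times s'$ matrix, where $1\le s'\le m'\le n$, the mean $\bar X$ and the variance $\tau>0$ are arbitrary, and $G$ is standard Gaussian. Put $d=m'-s'$. The first lemma is known \cite{BC}. We recall its proof, which uses an idea from \cite{SST}.

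\begin{lemma}\label{lm:smin}
If $d\ge1$, then $\PP\big(\sigma_{\min}(X)\le\varepsilon d\sqrt{\tau/n}\big)\le(C\varepsilon)^d$ for all $\varepsilon>0$.
\end{lemma}
\begin{proof}
Let $Y=X(X^TX)^{-1}$. For a fixed unit vector $v$, the number $1/\|Yv\|$ is the distance from $Xv$ to the independent subspace $X(v^\perp)$, which has codimension $d+1$. This distance stochastically dominates $\sqrt\tau$ times a chi variable with $d+1$ degrees of freedom. So $\E\|Yv\|^d\le(C/(\tau d))^{d/2}$. For an independent standard Gaussian vector $\xi$, we obtain
\[
(cd)^{d/2}\,\E\|Y\|^d\le\E\|Y\xi\|^d\le(Cn/(\tau d))^{d/2}.
\]
Markov's inequality finishes the proof.
\end{proof}

The identity \eqref{meandet} below is classical. The point of the lemma is that the second moment bound is polynomial and uniform in $\bar X$.

\begin{lemma}\label{lm:det}
Let $\Theta$ have the Gamma distribution with shape $d+1$ and scale $1$. Then
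\begin{equation}\label{meandet}
\E\det(X^TX)=\sum_{K}\tau^{|K|}\frac{(d+|K|)!}{d!}\det(\bar X_{K^c}^T\bar X_{K^c})=\E\det(\bar X^T\bar X+\tau\Theta\,\Id),
\end{equation}
where $K$ runs over the sets of columns. Moreover,
\[
\E\det(X^TX)^2\le e^2(s'+1)^4\big(\E\det(X^TX)\big)^2 .
\]
\end{lemma}
\begin{proof}
The determinant is the squared norm of the exterior product of the columns. Expand this product according to the set $K$ of columns in which the noise is chosen. Different terms are orthogonal in $L^2$, and Gram--Schmidt gives the first equality. The second follows from $\E\Theta^k=(d+k)!/d!$.

Put $f_Y(a)=\det(Y^TY+a\,\Id)$ and $F(h,Y)=\E f_Y(h\Theta)$. By \eqref{meandet}, $F$ is a polynomial solution of the heat equation in $Y$ with time $h$. We have
\[
\|\nabla_Yf_Y(a)\|_F=2f_Y(a)\,\|Y(Y^TY+a\,\Id)^{-1}\|_F\le2\sqrt{f_Y(a)f_Y'(a)} .
\]
The coefficients of $f_Y$ are nonnegative and $k\,\E\Theta^{k-1}\le\E\Theta^k$, so $h\,\E f_Y'(h\Theta)\le F(h,Y)$. By the Cauchy--Schwarz inequality, $\|\nabla_YF\|_F^2\le4F^2/h$.

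Let $\varepsilon=\tau/s'$ and $\Phi(h)=\E F(h,\bar X+\sqrt{\tau+\varepsilon-h}\,G)^2$. The heat equation gives $-\Phi'(h)=\E\|\nabla_YF\|_F^2\le4\Phi(h)/h$. Since $F$ is increasing in $h$,
\[
\E\det(X^TX)^2\le\Phi(\varepsilon)\le(s'+1)^4F(\tau+\varepsilon,\bar X)^2 .
\]
Finally, $F(\tau+\varepsilon,\bar X)\le(1+1/s')^{s'}F(\tau,\bar X)$, because $F$ has degree $s'$ and nonnegative coefficients in $h$.
\end{proof}

\section{Proofs}\label{app:B}

\paragraph{Proof of Lemma~\ref{lm:basic}}
(a) With probability $1-Ce^{-cn}$ we have $\|A\|\le C$ and $\|w\|\le2\sqrt n$. By Lemma~\ref{lm:smin} and a union bound over at most $2^n$ sets, with the same probability $\sigma_{\min}(A^T)\ge c$ and
\begin{equation}\label{sparse}
\sigma_{\min}\big([A_I,\ b/\sqrt n]\big)\ge c\qquad\text{for all }|I|\le m/2 .
\end{equation}
Then $\|y^*\|\le C\|g^*\|\le C\sqrt n$ and $\|Ax^*\|\le C\sqrt n$. Also $\|x^*\|_1=y^{*T}Ax^*\le Cn$. The entries of $x^*$ other than the $\lfloor m/2\rfloor$ largest therefore have norm at most $C\sqrt n$, and \eqref{sparse} bounds the largest ones. So $\|x^*\|\le C\sqrt n$. If $s\le m/2$, then \eqref{sparse} gives $\gamma\|y^*\|=\|b-Ax^*\|\ge c\sqrt n$. Otherwise $\|A^Ty^*\|\ge\sqrt{m/2}$. In both cases $\|y^*\|\ge c\sqrt n$.

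(b), (c) Fix $A$ with singular values in $[c_0,C_0]$, and let $0<h\le\Gamma$. Let $\psi:\R\to\R$ be odd, strictly increasing and piecewise linear, with $|\psi(a)-a|\le h$. Let $\gamma'\in[\gamma,\gamma+h]$, with $\gamma'=0$ if $\gamma=0$. Consider the map
\[
b=Ax^*+\gamma y^*\ \longmapsto\ b'=A\psi(x^*)+\gamma'y^* ,
\]
where $\psi$ acts on each coordinate. The pair $(\psi(x^*),y^*)$ is the nondegenerate solution for $(b',\gamma')$, so the map is injective on nondegenerate $b$. For a fixed signed support, $x_S^*$ ranges over an orthant and $y^*$ over a face parallel to $\ker A_S^T$. The Jacobian is therefore
\[
\mathcal J=(\gamma'/\gamma)^{m-s}\prod_{i\in S}\psi'(x_i^*),
\]
where the first factor is $1$ if $\gamma=0$. Since $\|b'-b\|\le Ch\sqrt n$, the Gaussian density at $b'$ is at least $e^{-Chn}$ times that at $b$ when $\|w\|\le2\sqrt n$. Changing variables gives $\E[\mathcal J;\mathcal E_0]\le e^{Chn}$.

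We apply Markov's inequality four times. In each case $\gamma'=\gamma$ and $\psi'=1$ unless stated otherwise. For (b), take $\gamma'=2\gamma$, and then take $\psi'=2$ on $[-\theta,\theta]$ for each dyadic $\theta\in[1/n,1]$. For (c), take $\psi'=1+1/(\theta n)$ on $[-\theta,\theta]$, and then take $\gamma'=\gamma+1/n$. In the last two cases $h=1/n$. The claims on $m-s$ are trivial when $\gamma=0$. \qed

\paragraph{Proof of Lemma~\ref{lm:palm}}
(a) On each open cell of $z$ with fixed signed support, the map
\[
\mathcal F(z,y)=(A^Ty-g,\ b-Ax-\gamma y)
\]
is affine, and its Jacobian has modulus $\gamma^{m-s}\mathcal D$. Cells with $\gamma=0$ and $s<m$ almost surely contain no solution. On the other cells the Jacobian is almost surely nonzero. Let $f(z,y,A)$ be continuous with compact support in such a cell and in $\{y\ne0\}$. Let $\delta_\varepsilon$ be an approximate identity. By a change of variables,
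\[
\int\delta_\varepsilon(\mathcal F)\,\gamma^{m-s}\mathcal D\,f\,dz\,dy\ \longrightarrow\ f(z^*,y^*,A)
\]
boundedly and almost surely. The Gaussian vector $\mathcal F(z,y)$ is nondegenerate for $y\ne0$, so its density and the conditional law of $A$ depend continuously on its value and on $(z,y)$. Taking expectations gives $\E f(z^*,y^*,A)=\int\varphi\,\gamma^{m-s}\,\E_\GG[\mathcal Df]\,dz\,dy$.

We record $\varphi$ and $\GG$ explicitly. Put $\vartheta=1+\|x\|^2/n$. Conditioning first on $A^Ty=g$ shows that, up to a function of $y$ alone,
\begin{equation}\label{density}
-2\log\varphi=\frac{\|g-\bar A^Ty\|^2}{\tau\|y\|^2}+\frac{(g^Tx+\gamma\|y\|^2-\bar b^Ty)^2}{\sigma^2\|y\|^2}
+\frac{\|P_y^\perp(\bar b-\bar Ax)\|^2}{\sigma^2\vartheta}+(m-1)\log\vartheta .
\end{equation}
Use orthonormal bases whose first vectors are parallel to $y$ and $x$. Under $\GG$, for $(z,y)\in\Omega_n$, the matrix $A$ consists of three independent parts.
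\begin{itemize}
\item The first row is fixed by $A^Ty=g$.
\item The rest of the first column is Gaussian, with covariance $(\tau/\vartheta)\Id$ and a mean of norm at most $C$.
\item The block $P_y^\perp AP_x^\perp$ has its unconditional law.
\end{itemize}
In particular, $P_y^\perp A$ is the sum of two independent matrices, one of which has independent $\mathcal N(0,\tau/\vartheta)$ entries as a map into $y^\perp$.

(b) We may assume that $s\ge1$. The determinant $\mathcal D$ is the squared norm of the vector of maximal minors, which is affine in each row and in each column. An affine vector-valued map $\Psi$ satisfies
\begin{equation}\label{swap}
\|\Psi(p)\|^2\le\big(1+\|p-\bar p\|^2/\tau'\big)\,\E\|\Psi(\bar p+\sqrt{\tau'}\xi)\|^2
\end{equation}
for standard Gaussian $\xi$. This follows from the Cauchy--Schwarz inequality, since the expectation is $\|\Psi(\bar p)\|^2+\tau'\|\nabla\Psi\|_F^2$. Apply \eqref{swap} to the first row and to the rest of the first column. With Jensen's inequality, this gives $\E_\GG\mathcal D^j\le n^C\E\mathcal D^j$ for $j=1,2$.

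For the reverse bound with $j=1$, inequality \eqref{swap} still applies to the column, because it is nondegenerate under $\GG$. So let the last $m-1$ rows $Y$ of $A_S$ have their unconditional law, with mean $\bar Y$, and let $p^T$ be the first row. Let $Y_p$ be the restriction of $Y$ to $p^\perp$. Then $\mathcal D=\det(Y^TY)+\|p\|^2\det(Y_p^TY_p)$. By \eqref{meandet}, with $M=\bar Y^T\bar Y+\tau\Theta\,\Id$ and $\Theta$ of shape $m-s+1$,
\[
\E\det(Y_p^TY_p)=\E\det(\bar Y_p^T\bar Y_p+\tau\Theta\,\Id)=\E\Big[\det M\cdot\frac{p^TM^{-1}p}{\|p\|^2}\Big].
\]
The integrand increases with $\Theta$, so the event $\Theta\ge1$ carries at least a fraction $1/e$ of the expectation. On that event $M$ has condition number at most $Cn$. Hence the expectation varies by a factor of at most $Cn$ with the direction of $p$. Under $\GG$ we have $\|p\|^2=s/\|y\|^2\ge c/n$, while unconditionally $\E\|p\|^2\le2$. This proves $\E\mathcal D\le n^C\E_\GG\mathcal D$. The remaining claims follow from Lemma~\ref{lm:det} and the Cauchy--Schwarz inequality. \qed

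\paragraph{Proof of Lemma~\ref{lm:moves}}
\emph{Step 1: margins in $N$.} Neither $g^Tx=\|x\|_1$ nor the $\GG$-law of $A_S$ involves $g_N$. By \eqref{density}, given $(x^*,y^*)$, the variables $g_j^*$ with $j\in N$ are independent. Each is Gaussian with mean $\bar a_j^Ty^*$ and variance $\tau\|y^*\|^2$, conditioned to lie in $(-1,1)$. On $\Omega_0$ its log-density is $\ell_j$-Lipschitz, where $\ell_j=C(1+|\bar a_j^Ty^*|)$. So the density lies between $e^{-2\ell_j}/2$ and $C\ell_j$. We have $\sum_j\ell_j^2\le Cn$ and $|N|\ge n/\Gamma$. Thus, for $\theta\le1$, the expected number of $j\in N$ with $\Delta_j\le\theta$ is of order $\theta n$. The claims about $N$ follow from Markov's inequality and from Chernoff's inequality at dyadic $\theta$.

\emph{Step 2: a comparison measure.} A \emph{configuration} is a triple $(z,y,K)$ with $K\subset S$. Write $k=|K|$ and $d=m-s$. Let $\QQ$ be the measure on configurations with density $\varphi(z,y)\,\omega(S,K)$, where
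\[
\omega(S,K)=\gamma^d\,\tau^k\,\frac{(d+k)!}{d!}\,\det(\bar A_{S\setminus K}^T\bar A_{S\setminus K}).
\]
By \eqref{meandet}, $\sum_K\omega(S,K)=\gamma^d\,\E\mathcal D$. By Lemma~\ref{lm:palm}, the marginal of $\QQ$ on $\Omega_n$ agrees with the law of $(z^*,y^*)$ up to a factor $n^C$. In particular, $\QQ(\Omega_n)\le n^C$.

Regard \eqref{density} as a smooth function of the independent variables $(x,g)$. Where $\|x\|,\|g\|\le C\sqrt n$ and $\|y\|\asymp\sqrt n$, its gradient has norm at most $C\sqrt n$ and its Hessian has norm at most $C$. Call an index $i$ \emph{$B$-regular} if $|x_i|$ and the partial derivatives in $x_i$ and $g_i$ are at most $B$ in modulus. All but $Cn/B^2$ indices are $B$-regular. If one or two $B$-regular coordinates of $z$ receive new values in $[-2,2]$, then $\varphi$ changes by a factor of at most $e^{CB^2}$.

We use several such moves, each with a sufficiently large constant $B$. Each move maps $\Omega_j$ into $\Omega_{j+1}$. We integrate over pairs of old and new configurations in both orders. From the old configuration, we count the allowed indices and integrate over their new values. From the new one, we sum over the indices that could undo the move and integrate over their old values, which lie in $[-B-1,B+1]$. Primes refer to the new configuration, and $j<n$ throughout.

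\emph{Step 3: $K$ is large.} Let $k\le m/8$, and suppose first that $s\ge m/2$. Choose regular indices $i\in S\setminus K$ and $i'\in N$. There are at least $cn^2$ choices. Move $z_i$ into $(0,1)$, move $z_{i'}$ into $(1,2)$, and add $i'$ to $K$. With $U=\range\bar A_{S'\setminus K'}$,
\[
\omega(S,K)=\omega(S',K')\,\frac{\dist(\bar a_i,U)^2}{\tau(d+k+1)} .
\]
If $\omega(S',K')>0$, then $U$ has codimension $d+k+1$. Since $\|\bar A\|\le1$, we get $\sum_i\dist(\bar a_i,U)^2\le d+k+1$. There are $k+1$ choices of $i'\in K'$. So the old weights sum to at most $\omega(S',K')(k+1)/\tau$.

If $s<m/2$, we may assume that $\gamma>0$. Only move a regular $z_{i'}$, $i'\in N$, into $(1,2)$ and add $i'$ to $K$. There are at least $cn$ choices, the weight is multiplied by $\tau d/\gamma\ge c$, and there are $k+1$ ways back. The two cases together give
\[
\QQ(|K|=k,\ \Omega_j)\le\frac{C(k+1)}n\,\QQ(|K|=k+1,\ \Omega_{j+1}).
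\]
Choose $c_1$ so that the factor is at most $1/2$ for $k\le2c_1n$. Iterating $L$ times yields
\begin{equation}\label{Klarge}
\QQ(|K|<c_1n,\ \Omega_0)\le2^{-L}n^C .
\end{equation}
Since $s\ge|K|$, this proves the first part of (a).

\emph{Step 4: the deficit $m-s$ and the margins in $S$.} Let $\gamma n\ge L^4$ and $k\ge c_1n/2$. Move a regular $z_i$, $i\in K$, into $(0,1)$ and remove $i$ from $K$. There are at least $cn$ choices, the weight is multiplied by $\gamma/(\tau(d+1))$, and there are at most $n$ ways back. Hence
\[
\QQ(m-s=d,\ |K|=k,\ \Omega_j)\le\frac{C(d+1)}{\gamma n}\,\QQ(m-s=d+1,\ |K|=k-1,\ \Omega_{j+1}).
\]
Next let $n_\lambda$ count the $i\in S$ with $|x_i|\le\lambda$. If $|K|\ge c_1n$ and $n_\lambda=l\le c_1n/4$, move a regular $z_i$ with $|x_i|>\lambda$ into $(1,1+\lambda)$. The weight does not change, so
\[
\QQ(n_\lambda=l,\ |K|\ge c_1n,\ \Omega_j)\le\frac{C(l+1)}{\lambda n}\,\QQ(n_\lambda=l+1,\ |K|\ge c_1n,\ \Omega_{j+1}).
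\]
Iterate each inequality $L$ times, starting from $|K|\ge c_1n$ and from $d\le c\gamma n$ or $l\le c\lambda n$. All factors are at most $1/2$ if $c$ is small. With \eqref{Klarge}, this completes (a) and (b).

\emph{Step 5: the trace.} Let $\bar k$ be the $\QQ$-mean of $|K|$ given $(z,y)$. If $\bar k<c_1n/2$, then $|K|<c_1n$ has conditional probability at least $1/2$. So \eqref{Klarge} shows that $\bar k\ge c_1n/2$ with overwhelming probability.

Let $\kappa_i\le1$ be the eigenvalues of $\bar A_S^T\bar A_S$. Given $k$, let $\Theta$ be Gamma with shape $d+k+1$. The joint density of $(k,\Theta)$ is then proportional to $\Theta^de^{-\Theta}$ times the term of degree $k$ in $\prod_i(\kappa_i+\tau\Theta)$. Hence $\E[k\mid\Theta]=\sum_i\tau\Theta/(\kappa_i+\tau\Theta)$, which is concave in $\Theta$. Put $a=\tau\,\E\Theta=\tau(d+\bar k+1)$, so that $c\le a\le2$. For $d\le n/L$, Jensen's inequality gives
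\[
\tau\sum_i\frac1{\kappa_i+a}\ \ge\ \frac{\bar k}{d+\bar k+1}\ \ge\ 1-\frac CL .
\]
Replacing $a$ by $a/2$ multiplies each term by at least $(1+a)/(1+a/2)\ge1+c$. This proves (c), with $\eta_*^2$ a constant lower bound for $a/2$. \qed

\paragraph{Proof of Lemma~\ref{lm:local}}
We adapt the method of random characteristics of von Soosten and Warzel \cite{SW}. Write $t=t_\mu$. Typicality gives $m-s\le t$, so $|m-|I||\le2t$. It also gives $\|x_I\|_1\ge cn$, because $s\ge cn$ and few margins are small. Hence
\begin{equation}\label{corner}
\kappa\triangleq\frac{y^TA_Ix_I}{\|y\|\|x_I\|}=\frac{\|x_I\|_1}{\|y\|\|x_I\|}\ge c .
\end{equation}
Let $P_1=P^\perp_{x_I}$ on $\R^I$, $P_2=P_y^\perp$ and $X_0=A_I-P_2(A_I-\bar A_I)P_1$. The matrix $X_0-\bar A_I$ has rank at most $2$. Condition on $X_0$ and $A_{I^c}$. We may assume that $\|X_0\|\le C$, since this follows from $\|A\|\le C_0$. Under $\GG$, the matrix $A_I$ then has the law of $X_{\sigma^2}$, where $X_h=X_0+P_2B_hP_1/\sqrt n$ and $B_h$ is a standard matrix Brownian motion. For $\eta\ge\mu$, define
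\[
W=\begin{pmatrix}0&-X^T\\X&0\end{pmatrix},\quad \Pi=\begin{pmatrix}P_1&0\\0&P_2\end{pmatrix},\quad
\Lambda=\eta\Pi+\mu(\Id-\Pi),\quad R=(W+\Lambda)^{-1},
\]
and put $\tilde R=\Pi R\Pi$ and $a=\tr\tilde R/(2n)$. The identity $(R+R^T)/2=R^T\Lambda R=R\Lambda R^T$ gives
\begin{equation}\label{ward}
\|\Pi Rv\|^2,\ \|\Pi R^Tv\|^2\le\frac{v^TRv}\eta,\qquad \|\tilde R\|\le\frac1\eta,\qquad \|\tilde R\|_F^2\le\frac{2na}\eta .
\end{equation}

\emph{Step 1: the initial point.} Take $X=X_0$ and $\eta=\eta_*$. Replacing $X_0$ by $\bar A_I$ and $\Lambda$ by $\eta_*\Id$ changes $\tilde R$ by a matrix of bounded rank and bounded norm. Passing from $I$ to $S$ changes traces by $O(t)$. Thus, by Lemma~\ref{lm:moves}(c),
\[
\sigma^2a=\eta_*\,\tau\tr(\bar A_S^T\bar A_S+\eta_*^2\,\Id)^{-1}+O(t/n)\ge\eta_* .
\]
At $\eta=2$ we have $\sigma^2a\le1/2$. So there is $\eta_0\in[\eta_*,2]$ whose value $a_0$ satisfies $\eta_0-\sigma^2a_0=2\mu$. In particular, $a_0\ge\eta_*/2$.

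The corresponding matrix $R_0$ has norm at most $C$. Indeed, let $p=R_0v$. By \eqref{ward}, $\|\Pi p\|^2\le C\|v\|\|p\|$. The compression of $W+\Lambda$ to $\ker\Pi$ is $\left(\begin{smallmatrix}\mu&-\kappa\\ \kappa&\mu\end{smallmatrix}\right)$, so \eqref{corner} gives $\|p-\Pi p\|\le C(\|v\|+\|\Pi p\|)$. These two bounds imply $\|p\|\le C\|v\|$.

\emph{Step 2: the flow.} Let $X=X_h$ and let $\eta$ solve $d\eta=-a\,dh$ from $\eta_0$. Stop when $\eta=\mu$ or $h=\sigma^2$. In block notation,
\[
dW\,R\,dW=\frac{dh}n\begin{pmatrix}-(\tr\tilde R_{22})P_1&\tilde R_{21}^T\\ \tilde R_{12}^T&-(\tr\tilde R_{11})P_2\end{pmatrix}.
\]
The first diagonal block of $R(W+\Lambda)=\Id$ and the second of $(W+\Lambda)R=\Id$ give
\[
\tr(R_{11}\Lambda_{11})-\tr(\Lambda_{22}R_{22})=|I|-m .
\]
Since $\mu\|R\|\le1$, it follows that $|\tr\tilde R_{11}-\tr\tilde R_{22}|\le Ct/\eta$. The motion of $\eta$ therefore cancels the main It\^o term:
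\begin{equation}\label{ito}
dR=-R\,dW\,R+R\Pi\,\Xi\,\Pi R\,dh,\qquad \|\Xi\|\le\frac{Ct}{n\eta}.
\end{equation}
For any matrix $M$, the quadratic variation of $\tr(M\,dW)$ is at most $2\|\Pi M\Pi\|_F^2\,dh/n$.

\emph{Step 3: the trace is almost constant.} By \eqref{ward} and \eqref{ito}, the drift of $a$ has modulus at most $Cta/(n\eta^2)$, and its quadratic variation grows at rate at most $a/(n^2\eta^3)$. Recall that $a\,dh=-d\eta$. Until $\eta$ reaches a level $\ell$, the accumulated drift is thus at most $Ct/(n\ell)$, and the quadratic variation is at most $(n\ell)^{-2}$. Apply the exponential martingale inequality with deviation $\sqrt{\mu n}/(n\ell)$ at the $O(\log n)$ levels $\ell=2^j\mu$. Since $\sqrt{\mu n}\le t$, outside an event of probability $e^{-c\mu n}$ we have, up to the stopping time,
\[
|a_h-a_0|\le\frac{Ct}{n\eta_h}\le\frac CL .
\]
Then $a_h\ge a_0/2$, and
\[
|\eta_h-\eta_0+a_0h|\le\frac{Ct}n\int_\mu^2\frac{d\eta}\eta\le\frac{C\mu\log n}{L}<\frac\mu2 .
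\]
So the flow reaches the time $\sigma^2$, and $\mu\le\eta_{\sigma^2}\le3\mu$.

\emph{Step 4: a quadratic form.} Let $v\ne0$ be $(v_1,0)$ or $(0,v_2)$, and put $F=v^TRv>0$. Stop also when $a$ drops to $a_0/2$, so that $\int\eta^{-2}dh\le C/\mu$. By \eqref{ward} and \eqref{ito}, the process $\int dF/F$ has total drift at most $Ct/(n\mu)\le1$ and quadratic variation at most $C/(n\mu)$. The It\^o correction to $\log F$ is nonpositive. Hence, outside a further event of probability $e^{-c\mu n}$,
\[
F_{\sigma^2}\le e^2F_0\le C\|v\|^2 .
\]
At the final time $\mu\,\Id\preceq\Lambda\preceq3\mu\,\Id$, so
\[
R_{11}=(\Lambda_{11}+A_I^T\Lambda_{22}^{-1}A_I)^{-1}\succeq(3\mu\,\Id+A_I^TA_I/\mu)^{-1}.
\]
Similarly, $R_{22}\succeq(3\mu\,\Id+A_IA_I^T/\mu)^{-1}$. The Cauchy--Schwarz inequality gives both claims. \qed

\paragraph{Proof of Theorem~\ref{thm:prob}}
Lemmas~\ref{lm:basic} and~\ref{lm:moves} give (R1), (R2) and typicality of $(z^*,y^*)$, except with probability $Cn^{-2}$. When $\gamma n<L^4$, they also give the statements in (R5) on the margins and on $s$, except with probability $C/L$. Condition on a typical $(z^*,y^*)=(z,y)$, and choose the sets $T_\lambda$ as functions of $z$. For (R3), (R4) and the first case of (R5), Lemma~\ref{lm:palm}(b) lets us argue under $\GG$. We do so on the event that the singular values of $A$ lie in $[c_0,C_0]$.

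\emph{Condition (R3).} On the primal side put $I=S\setminus T'$. As a map into $y^\perp$, the matrix $P_y^\perp A_I$ has at least $|T_\lambda|/4$ more rows than columns. Apply Lemma~\ref{lm:smin} to its component with independent entries, with a small constant $\varepsilon$. A union bound over at most $2^{|T_\lambda|}$ halves gives $\sigma_{\min}(A_I)\ge c\lambda$ with overwhelming probability. This implies the primal claim.

On the dual side put $I=S\cup T'$, so that $|I|-m\ge|T_\lambda|/4$. The same argument applies to $P_{g_I}^\perp A_I^T$ as a map from $y^\perp$ to $g_I^\perp$. Since $A_I^Ty=g_I$, it gives $\|A_I^Tp\|\ge c\lambda\|P_y^\perp p\|$ for all $p$. Moreover $\|g_I\|\ge c\|y\|$, so $\|p\|\le C(\|A_I^Tp\|+\|P_y^\perp p\|)$. Hence $\|A_I^Tp\|\ge c\lambda\|p\|$. Let $v$ vanish on $I$, and let $A^Tp$ be its projection onto $V=\range A^T$. Then $\|A_I^Tp\|\le\dist(v,V)$, so $\|v\|\le C\dist(v,V)/\lambda$.

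\emph{Condition (R4).} It is trivial for $\mu>\eta_*/4$. Otherwise fix $J$ with $|J|\le t_\mu$. Let $\xi$ range over the vectors $\chi_\lambda$ of the given side and over a $1/2$-net of the unit sphere of $\R^J$ with at most $5^{t_\mu}$ points. On the primal side, apply Lemma~\ref{lm:local} with $I=S\cup J$ and $v_1=\xi$. This gives $|\xi^Tv|\le C|v|_\mu$ for all $v$ supported on $I$.

On the dual side, take $I=S\setminus J$ and $v_2=A\xi$, which is a function of $A_{I^c}$. Let $v$ vanish on $I$ and let $A^Tp$ be its projection onto $V$. Then $\|p\|\le C\|v\|$ and $\|A_I^Tp\|\le\dist(v,V)$, so
\[
|\xi^Tv|\le\dist(v,V)+|v_2^Tp|\le C|v|_\mu .
\]
There are at most $\exp(Ct_\mu\log n)=\exp(o(\mu n))$ pairs $(J,\xi)$, and $\mu n\ge L^3$. A union bound proves (R4) with overwhelming probability.

\emph{Condition (R5).} If $\gamma n\ge L^4$, then $m-s\ge c\gamma n$, and there are $\exp(o(\gamma n))$ sets $J$ with $|J|\le\gamma n/L^2$. Lemma~\ref{lm:smin} applied to $P_y^\perp A_{S\cup J}$ gives the claim with overwhelming probability.

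It remains to bound $\sigma_{\min}(A_S)$ when $\gamma n<L^4$. For $i\in S$, let $Y=A_{S\setminus\{i\}}$ and $\mathcal D_i=\det(Y^TY)$, so that $\mathcal D=\mathcal D_i\dist(a_i,\range Y)^2$. Suppose that $\|Y\|\le C_0$, and let $p$ be a unit vector with $Y^Tp=0$. Since $\|Y^Ty\|\ge c\|y\|$, we have $\|P_y^\perp p\|\ge c$. Under $\GG$, the conditional covariance of $a_i$ given $Y$ is at least $(\tau/\vartheta)P_y^\perp$. Thus $\E_\GG[\mathcal D\mid Y]\ge c\,\mathcal D_i/n$. Since $\mathcal D\tr(A_S^TA_S)^{-1}=\sum_i\mathcal D_i$, we obtain
\[
\E_\GG\big[\mathcal D\tr(A_S^TA_S)^{-1};\ \|A\|\le C_0\big]\le Cn^2\,\E_\GG\mathcal D .
\]
By Lemma~\ref{lm:palm}(a) and Markov's inequality, the event that $\|A\|\le C_0$ and $\sigma_{\min}(A_S)<1/(Ln)$ has conditional probability at most $C/L^2$.

The total failure probability is at most $C/L$. When $\gamma n\ge L^4$, it is at most $Cn^{-2}\le1/n$. \qed

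\end{document}
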